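# One Test Function Suffices: A Short Proof of the Inverse Bounds for Deviating Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviating mixture model $(1-\lambda^*)h_0+\lambda^*\sum_i p_i^*f(x|\theta_i^*)$ describes a population that has moved away from a known density $h_0$. Do, Ho and Nguyen derived its parameter learning rates from inverse bounds, which control a Wasserstein loss by the total variation distance. We give one short, direct proof of their exact-fitted, over-fitted and location-scale Gaussian bounds. Inverting a Gram matrix produces a bounded test function whose integral against the difference of the two densities dominates the whole loss. We also show that the identifiability used in the original proofs must be added to the original statements, and that it is necessary and sufficient for the global bound.

## 1 Introduction

A density estimate that was expensive to train is worth keeping when the population changes, provided that the change itself can be learned. Do, Ho and Nguyen [1] study this situation through the *deviating mixture model*
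$$p_{\lambda G}=(1-\lambda)h_0+\lambda F(G),\qquad F(G)=\int f(\cdot|\theta)\,dG(\theta). \tag{1}$$
The density $h_0$ and the kernel $f$ are known. The true proportion $\lambda^*$ and the true mixing measure $G_*$, which has $k_*$ atoms, are not. The main result of [1] is the *inverse bound*
$$V(p_{\lambda G},p_{\lambda^*G_*})\ \ge\ C\big[\,|\lambda-\lambda^*|+(\lambda+\lambda^*)W_r^r(G,G_*)\,\big]. \tag{2}$$
It appears there as Theorems 3.3, 3.4 and 3.5, with three values of $r$ and three proofs. This paper proves the three together by a simpler method.

**Relations to existing works.** The proofs in [1] follow a scheme developed for ordinary mixtures in [2, 3, 4, 5]. One supposes that the bound fails along a sequence, extracts and relabels a subsequence, and replaces $W_r^r$ by an equivalent expression [6]. One then shows that the normalized Taylor coefficients cannot all vanish, normalizes again, and applies Fatou's lemma. Related deviated models are studied in [7, 8]. For ordinary mixtures, finer local results are available for location families [9], or with three derivatives and an integrable envelope [10].

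Test functions are an established tool. A general framework for inverse bounds based on them is given in [11] and surveyed in [12], where the compactness passage from local to global bounds can also be found. Explicit interpolating test functions for Gaussian location kernels are used in [13, 14, 15]. Our closest precedents are these constructions and the dual certificates of super-resolution [16, 17], which have been applied to Wasserstein stability [18] and to mixtures [19]. In particular, prescribing values and derivatives through a Gram matrix is the pre-certificate construction of Duval and Peyré [17]. The use of the heat equation and of the exponent $\bar r$ below is due to Ho and Nguyen [5], and our transport plan is the usual one (see, e.g., [10, 14]).

**Contributions.** We make the certificate method work under the purely qualitative assumptions of [1]. Three observations keep the proof short.

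- If we localize around the positions of all the fitted atoms, the certificate only has to behave well near a finite set. Linear independence then suffices to construct it.
- A weight in the Gram matrix removes any need for integrability assumptions on the derivatives of $f$.
- One certificate can measure the errors in $\lambda$, in the weights and in the atoms simultaneously.

The failing sequence, the Wasserstein equivalence, the non-vanishing coefficient argument and the Fatou step are all dispensed with. Apart from the form of Taylor's formula, the three settings differ only in the choice of a polynomial. We use no earlier inverse bound and no lemma of [1]. The Gaussian case, written out in [1] for dimension one, is proved in every dimension. The partially distinguishable bound [1, Theorem 3.6] follows from the same argument.

One correction is needed. The proofs in [1] invoke identifiability of model (1), but the stated hypotheses do not imply it, and (2) can fail under them (Example 2.3). Under those hypotheses we prove (2) near $G_*$, and we prove it globally in every case in which it is true.

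**Organization.** Section 2 sets out the assumptions. Section 3 states the bounds and sketches the argument, and Section 4 discusses its scope. Complete proofs are in the Supplement.

**Notation.** The parameter space $\Theta$ is compact, with metric $\rho$ and diameter $D$. The functions $h_0$ and $f(\cdot|\theta)$ are probability densities on $\mathbb R^d$. We write $V(p,q)=\frac12\int|p-q|$, and $W_r$ for the Wasserstein distance of order $r$. The set $\mathcal O_K$ consists of the probability measures on $\Theta$ with at most $K$ atoms, and $\mathcal O_{K,c_0}$ of those whose atoms all have mass at least $c_0>0$. We abbreviate $p_*=p_{\lambda^*G_*}$. Constants may depend on the model $(f,h_0,\Theta,K,c_0)$ and on $(\lambda^*,G_*)$, but never on $(\lambda,G)$.

## 2 Identifiability and distinguishability

The fitted measure $G$ ranges over a class $\mathcal G$ containing $G_*$. There are three settings.

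| Setting | Atoms | Class $\mathcal G$ | Order $r$ | Result in [1] |
|---|---|---|---|---|
| (E) exact-fitted | $K=k_*$ | $\mathcal O_K$ | $1$ | Theorem 3.3 |
| (O) over-fitted | $K>k_*$ | $\mathcal O_K$ | $2$ | Theorem 3.4 |
| (W) weakly identifiable | $K>k_*$ | $\mathcal O_{K,c_0}$ | $\bar r(K-k_*)$ | Theorem 3.5 |

In (E) and (O), $\Theta$ lies in a Euclidean space, $\rho$ is the Euclidean distance, and $f(x|\cdot)$ is $r$ times differentiable for each $x$. The symbol $\partial^\eta$ denotes a partial derivative in $\theta$. In (E), [1] takes $G$ to have exactly $k_*$ atoms. Such measures are dense in $\mathcal O_{k_*}$, so the two formulations of (2) are equivalent by continuity.

In (W), $f(\cdot|\mu,\Sigma)$ is the Gaussian density with positive definite covariance $\Sigma$, and $\rho=|\mu-\mu'|+\|\Sigma-\Sigma'\|$. Here $\partial^\eta$ differentiates in $\mu$ only. The number $\bar r(k)$ is the least $r$ for which
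$$\sum_{j=1}^{k+1}c_j^2\,e^{a_j\tau+b_j\tau^2}=\text{const}+O(\tau^{r+1})\quad(\tau\to0), \tag{3}$$
with real $a_j,b_j$ and nonzero real $c_j$, forces all $a_j=0$. Writing out the coefficients of $\tau,\dots,\tau^r$ gives the polynomial system of [1, 5]. The value of $\bar r$ is studied in [5, 20]. We only need $\bar r(k)\ge4$ for $k\ge1$, which follows from $e^{-\tau^2/2}\cosh\tau=1+O(\tau^4)$, after splitting a term if $k>1$.

**Definition 2.1** ([1]). A finite set $T\subset\Theta$ is *distinguishable in order $r$* if the functions
$$h_0,\qquad \partial^\eta f(\cdot|t)\quad(t\in T,\ |\eta|\le r) \tag{4}$$
are linearly independent modulo null sets. The pair $(f,K)$ is *distinguishable from $h_0$ in order $r$* if this holds whenever $|T|\le K$. The kernel $f$ is *identifiable in order $r$* if the list (4) without $h_0$ is independent for every finite $T$.

**Definition 2.2.** The pair $(\lambda^*,G_*)$ is *identifiable* if it is the only $(\lambda,G)\in[0,1]\times\mathcal G$ with $p_{\lambda G}=p_*$ almost everywhere.

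Distinguishability involves $K$ atoms at a time, whereas the equation $p_{\lambda G}=p_*$ can involve $K+k_*$. The next example exploits this gap.

**Example 2.3.** Let $f_\mu$ be the $N(\mu,1)$ density, let $\Theta=[-1,1]$, and set
$$h_0=f_{-1}+f_1-f_0=(2e^{-1/2}\cosh x-1)f_0 .$$
This is a positive probability density. The location derivatives of distinct Gaussian densities are linearly independent, as one sees by comparing their decay as $x\to\infty$. Any set of two parameters omits one of the three components of $h_0$. Hence $(f,2)$ is distinguishable from $h_0$ in every order. Nevertheless,
$$\tfrac12h_0+\tfrac12f_0=\tfrac12f_{-1}+\tfrac12f_1 ,$$
so the pairs $(\frac12,\delta_0)$ and $(1,\frac12\delta_{-1}+\frac12\delta_1)$ give the same density. With $K=2$, taking the first as the truth violates (2) in (O), and taking the second violates it in (E). The first also violates it in (W), with variances in $[\frac12,2]$ and $c_0\le\frac12$.

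This difficulty does not arise in the examples of [1].

**Proposition 2.4.** *Let $\lambda^*>0$. Then $(\lambda^*,G_*)$ is identifiable in each of the following cases.*

*(a) The pair $(f,K+k_*)$ is distinguishable from $h_0$ in order $0$.*

*(b) The kernel $f$ is identifiable in order $0$, and $h_0=F(G_0)$ for a finitely supported probability measure $G_0$ with $|\operatorname{supp}G_0\cup\operatorname{supp}G_*|>K$.*

Case (a) applies when distinguishability holds for every $K$, which is the form in which [1, Theorem 2.4] supplies it. Case (b) covers [1, Example 2.3(a)], including Gaussian kernel density estimates with more than $K$ distinct centers.

## 3 Inverse bounds and parameter learning rates

### 3.1 The distinguishable setting

**Theorem 3.1.** *In any of the settings (E), (O) and (W), let $(f,K)$ be distinguishable from $h_0$ in order $r$.*

*(a) If $\lambda^*=0$, there is $C>0$ such that $V(p_{\lambda G},p_*)\ge C\lambda$ on $[0,1]\times\mathcal G$.*

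*(b) If $\lambda^*>0$, then (2) holds on $[0,1]\times\mathcal G$ for some $C>0$ if and only if $(\lambda^*,G_*)$ is identifiable.*

*(c) With or without identifiability, there are $C,\varepsilon>0$ such that (2) holds for all $\lambda\in[0,1]$ and all $G\in\mathcal G$ with $W_r(G,G_*)<\varepsilon$.*

**Proof sketch for setting (O).** Suppose that the atoms of $G$ lie near a finite set $T\supset\operatorname{supp}G_*$. Distinguishability lets us choose a bounded function $\varphi$ for which $u(\theta)=\int\varphi f(\cdot|\theta)$ has Taylor polynomial $v_t+2|\theta-t|^2$ at each $t\in T$. We take $v_t=D^2$ if $G$ has surplus mass near $t$, and $v_t=0$ otherwise. The quadratic term pays for moving atoms to $T$, and the constant term pays for moving the surplus. Thus $\int u\,d(G-G_*)\ge W_2^2(G,G_*)$. We are still free to prescribe $\int\varphi h_0$, and a suitable choice gives
$$|\lambda-\lambda^*|+\lambda W_2^2(G,G_*)\le\int\varphi\,(p_{\lambda G}-p_*)\le2\|\varphi\|_\infty V(p_{\lambda G},p_*).$$
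Compactness finishes the argument. The full proof is in Appendix B.1.

**From inverse bounds to rates.** Total variation is at most a constant times the Hellinger distance. So whenever the maximum likelihood density estimate has Hellinger risk $O((\log n/n)^{1/2})$, as in [1, Theorem 3.1], bound (2) gives the rate $(\log n/n)^{1/2}$ for $\lambda^*$. For $\lambda^*>0$ it also gives the rate $(\log n/n)^{1/(2r)}$ for $G_*$ in $W_r$.

### 3.2 The partially distinguishable setting

Now let $h_0=F(G_0)$ be a finite mixture, and put $S=\operatorname{supp}G_0\cup\operatorname{supp}G_*$. For $\lambda>\lambda^*$, the measure
$$\overline G_*(\lambda)=(1-\lambda^*/\lambda)G_0+(\lambda^*/\lambda)G_*$$
satisfies $p_{\lambda\overline G_*(\lambda)}=p_*$. The following is [1, Theorem 3.6].

**Theorem 3.2.** *Let $f$ be identifiable in order $2$, and suppose that $\lambda^*>0$, $K>k_*$ and $\operatorname{supp}G_0\not\subset\operatorname{supp}G_*$. The following bounds hold for all $G\in\mathcal O_K$, with positive constants.*

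*(a) If $K<|S|$, then (2) holds with $r=2$ for all $\lambda$.*

*(b) If $K\ge|S|$, then (2) holds with $r=2$ for $\lambda\le\lambda^*$, and $V(p_{\lambda G},p_*)\ge CW_2^2(G,\overline G_*(\lambda))$ for $\lambda>\lambda^*$.*

*(c) If $K=|S|$ and $\gamma>0$, then $V(p_{\lambda G},p_*)\ge C_\gamma W_1(G,\overline G_*(\lambda))$ for $\lambda>\lambda^*+\gamma$.*

## 4 Discussion

The proof reads distinguishability as an interpolation property: the Taylor polynomials of $\theta\mapsto\int\varphi f(\cdot|\theta)$ can be prescribed at finitely many points. The exponent $r$ is then the degree needed to detect a displaced cluster of atoms. A linear function detects one atom, and a positive quadratic detects any number. For the location-scale Gaussian kernel only polynomial solutions of the heat equation are available, and this raises the degree to $\bar r$.

As in [1], the constants come from compactness and are not explicit. We have not revisited the density estimation theorem or the additional regimes in Appendix A of [1].

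---

# Supplement

Appendix A proves the identifiability criteria. Appendix B proves the inverse bounds, and its first subsection contains the entire proof of Theorem 3.1.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.4

The equation $p_{\lambda G}=p_*$ reads $(\lambda^*-\lambda)h_0+\lambda F(G)-\lambda^*F(G_*)=0$.

(a) At most $K+k_*$ atoms occur, so independence gives $\lambda=\lambda^*$ and $\lambda G=\lambda^*G_*$.

(b) Independence gives $\lambda G=\lambda^*G_*+(\lambda-\lambda^*)G_0$. If $\lambda>\lambda^*$, the right side has more than $K$ atoms. If $\lambda<\lambda^*$, it is negative at an atom of $G_0$ outside $\operatorname{supp}G_*$, and such an atom exists because $k_*\le K$. Hence $\lambda=\lambda^*$ and $G=G_*$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Let $P$ be the set of probability vectors in $\mathbb R^K$, with entries restricted to $\{0\}\cup[c_0,1]$ in (W). Then $\mathcal G$ consists of the measures $\sum_jp_j\delta_{\theta_j}$ with $(p,\theta)$ in the compact set $Z=P\times\Theta^K$.

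We write Taylor's formula at $t\in\Theta$ as
$$f(x|\theta)=\sum_{|\eta|\le r}H_\eta(\theta-t)\,\partial^\eta f(x|t)+N(\theta-t)^r\,e_t(x,\theta), \tag{5}$$
where $e_t(x,\cdot)$ is continuous on $\Theta$ and vanishes at $t$. In (E) and (O) this is the usual formula, with $H_\eta(y)=y^\eta/\eta!$ and $N(y)=|y|$.

In (W), for an increment $y=(a,B)$ of $(\mu,\Sigma)$, we define
$$\sum_\eta H_\eta(y)z^\eta=\exp\big(a^\top z+\tfrac12z^\top Bz\big),\qquad N(y)=|a|+\|B\|^{1/2}.$$
To check (5), recall that by the heat equation, differentiation of $f$ in the direction $y$ acts as $\mathcal L=a^\top\nabla_\mu+\frac12\nabla_\mu^\top B\nabla_\mu$. The ordinary Taylor polynomial is therefore $\sum_{n\le r}\mathcal L^nf(x|t)/n!$. Its terms of order at most $r$ in $\nabla_\mu$ form the sum in (5). Its other terms and the Taylor remainder are $O(N(y)^{r+1})$ for each $x$.

In every setting, $H_0=1$ and $H_\eta(0)=0$ for $\eta\ne0$. Also, $\rho(\theta,t)\le N(\theta-t)$ whenever $N(\theta-t)\le1$.

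**Lemma B.1 (Test functions).** *Let $T$ be distinguishable in order $r$, and let $L>0$. There are $C>0$ and $\delta\in(0,1]$ with the following property. For any numbers $b,q_{t,\eta}\in[-L,L]$, there is a measurable $\varphi$ with $|\varphi|\le C$ and $\int\varphi h_0=b$ such that*
$$\Big|\int\varphi f(\cdot|\theta)-\sum_{|\eta|\le r}q_{t,\eta}H_\eta(\theta-t)\Big|\le N(\theta-t)^r \tag{6}$$
*for all $t\in T$ and $\theta\in\Theta$ with $N(\theta-t)<\delta$.*

*Proof.* List the functions (4) as $g_1,\dots,g_m$, and set
$$M(x)=1+\sum_i|g_i(x)|+\max_{t\in T,\ \theta\in\Theta}|e_t(x,\theta)|,\qquad w(x)=\frac{e^{-|x|^2}}{M(x)^2}.$$
The function $M$ is finite and measurable because each $e_t(x,\cdot)$ is continuous on the compact set $\Theta$. The Gram matrix $(\int g_ig_jw)_{i,j}$ has finite entries. It is invertible because $w>0$ and the $g_i$ are independent. So we can solve
$$\int\varphi h_0=b,\qquad\int\varphi\,\partial^\eta f(\cdot|t)=q_{t,\eta}$$
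with $\varphi=w\sum_i\alpha_ig_i$ and $|\alpha_i|\le C$, where $C$ does not depend on $(b,q)$. Then $|\varphi(x)|\le Ce^{-|x|^2}/M(x)\le C$. By (5), the left side of (6) is at most
$$N(\theta-t)^r\cdot C\int e^{-|x|^2}\,\frac{|e_t(x,\theta)|}{M(x)}\,dx .$$
This integral does not depend on $(b,q)$, and it tends to $0$ as $\theta\to t$ by dominated convergence. ∎

**Lemma B.2 (Choice of polynomial).** *There is $L>0$ with the following property. Let $p\in P$, let $J$ be a set of at most $K-k_*+1$ indices, and let $N(y_j)\le1$ for $j\in J$. Then some polynomial $Q=\sum_{1\le|\eta|\le r}q_\eta H_\eta$ with $|q_\eta|\le L$ satisfies*
$$\sum_{j\in J}p_jQ(y_j)\ge2\sum_{j\in J}p_jN(y_j)^r .$$

*Proof.* If the right side is zero, take $Q=0$. Suppose it is positive.

In (E), $J$ has a single element $j$. Take $Q(y)=2y_j^\top y/|y_j|$.

In (O), take $Q(y)=2|y|^2$.

In (W), put $s=K-k_*+1$. After discarding zero weights and splitting one term into equal parts, we may assume that there are exactly $s$ terms, with weights in $[c_0/s,1]$. Write $y_j=(a_j,B_j)$ and
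$$m_\eta=\sum_jp_jH_\eta(y_j),\qquad A(p,y)=\sum_{1\le|\eta|\le r}|m_\eta| .$$

For positive weights, $A$ vanishes only at $y=0$. Indeed, if $A=0$, then for every $z\in\mathbb R^d$,
$$\sum_jp_j\exp\big(\tau\,a_j^\top z+\tfrac12\tau^2z^\top B_jz\big)=\text{const}+O(\tau^{r+1}).$$
The definition (3) of $r=\bar r(s-1)$ gives $a_j^\top z=0$ for all $j$. Since $r\ge4$, the coefficient of $\tau^4$ then gives $\sum_jp_j(z^\top B_jz)^2=0$. As $z$ is arbitrary and the $B_j$ are symmetric, $y=0$.

Hence $A$ has a minimum $\kappa>0$ on the compact set where $p\in[c_0/s,1]^s$ and $\max_jN(y_j)=1$. We have $H_\eta(\sigma a,\sigma^2B)=\sigma^{|\eta|}H_\eta(a,B)$, so rescaling by $\sigma=\max_jN(y_j)\in(0,1]$ gives
$$A(p,y)\ge\kappa\sigma^r\ge\kappa\sum_jp_jN(y_j)^r .$$
Take $q_\eta=2\operatorname{sgn}(m_\eta)/\kappa$. ∎

**Proposition B.3 (Local bound).** *Let $t_1,\dots,t_K\in\Theta$, with repetitions allowed. Suppose that $T=\{t_1,\dots,t_K\}$ contains $\operatorname{supp}G_*$ and is distinguishable in order $r$. Then there are $C,\delta>0$ such that (2) holds for all $\lambda\in[0,1]$ and all $G=\sum_jp_j\delta_{\theta_j}$ with $(p,\theta)\in Z$ and $\max_jN(\theta_j-t_j)<\delta$.*

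*Proof.* Enlarge the constant $L$ of Lemma B.2 so that $L\ge1+D^r$, and let $C_0,\delta$ be the resulting constants in Lemma B.1. Given $G$, put
$$y_j=\theta_j-t_j,\qquad J_t=\{j:t_j=t\},\qquad\pi_t=\sum_{j\in J_t}p_j,\qquad\pi_t^*=G_*(\{t\}).$$
Let $v_t=D^r$ if $\pi_t>\pi_t^*$, and $v_t=0$ otherwise.

**Step 1 - A transport plan.** For each $t\in T$, move mass $\min(\pi_t,\pi_t^*)$ from the atoms indexed by $J_t$ to $t$. The remaining mass is $\sum_t(\pi_t-\pi_t^*)_+$, and it can be matched at cost at most $D^r$ per unit. Therefore
$$W_r^r(G,G_*)\le\sum_jp_jN(y_j)^r+\sum_tv_t(\pi_t-\pi_t^*). \tag{7}$$

**Step 2 - The test function.** The sets $J_t$ are nonempty and there are at least $k_*$ of them, so $|J_t|\le K-k_*+1$. Let $Q_t$ be the polynomial that Lemma B.2 gives for $J_t$. Apply Lemma B.1 with the coefficients of $v_t+Q_t$ at each $t$, and with
$$b=\sum_t\pi_t^*v_t-\operatorname{sgn}(\lambda-\lambda^*).$$
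By (6), the function $u(\theta)=\int\varphi f(\cdot|\theta)$ satisfies
$$u(t)=v_t\quad(t\in T),\qquad u(\theta_j)\ge v_{t_j}+Q_{t_j}(y_j)-N(y_j)^r .$$
The choice of $Q_t$ and inequality (7) now give
$$\int u\,d(G-G_*)\ge\sum_tv_t(\pi_t-\pi_t^*)+\sum_jp_jN(y_j)^r\ge W_r^r(G,G_*).$$
The choice of $b$ gives $\int\varphi\,(F(G_*)-h_0)=\operatorname{sgn}(\lambda-\lambda^*)$.

**Step 3 - Integration.** Integrating the identity
$$p_{\lambda G}-p_*=(\lambda-\lambda^*)\big(F(G_*)-h_0\big)+\lambda\big(F(G)-F(G_*)\big) \tag{8}$$
against $\varphi$, we obtain
$$2C_0V(p_{\lambda G},p_*)\ge|\lambda-\lambda^*|+\lambda W_r^r(G,G_*).$$
Since $\lambda+\lambda^*\le2\lambda+|\lambda-\lambda^*|$ and $W_r\le D$, this proves (2) with $C^{-1}=2C_0(2+D^r)$. ∎

**Completion of the proof.** By Scheffé's lemma, $\theta\mapsto f(\cdot|\theta)$ is continuous in $L^1$. Thus $V(p_{\lambda G},p_*)$ is continuous on $[0,1]\times Z$, as is $W_r(G,G_*)$.

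If $\lambda^*=0$, then $V(p_{\lambda G},p_*)=\lambda V(F(G),h_0)$. The last factor is continuous on $Z$ and positive by distinguishability, so it has a positive minimum. This proves (a).

The points of $Z$ that represent $G_*$ form a compact set, and Proposition B.3 applies at each of them. Finitely many of the resulting open neighborhoods cover this set. If $U$ is their union, then (2) holds on $[0,1]\times U$ with a single constant. On the compact set $Z\setminus U$, the distance $W_r(G,G_*)$ is bounded away from zero. This proves (c).

If $(\lambda^*,G_*)$ is identifiable, then $V(p_{\lambda G},p_*)$ is likewise bounded away from zero on $[0,1]\times(Z\setminus U)$. The bracket in (2) is at most $1+2D^r$, so (2) holds there too. Conversely, for $\lambda^*>0$ the bracket vanishes only at $(\lambda^*,G_*)$, so (2) implies identifiability. This proves (b). ∎

### B.2 Proof of Theorem 3.2

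**Part (a).** The proof of Theorem 3.1(b) uses distinguishability only for sets $T\supset\operatorname{supp}G_*$ with $|T|\le K$. When $K<|S|$, such a set omits an atom of $G_0$, and so it is distinguishable in order $2$. Identifiability follows from Proposition 2.4(b).

**Two bounds with a varying target.** When $\lambda=\lambda^*=1$, the density $h_0$ disappears from (8), so it can be dropped from the list (4) in Lemma B.1 and Proposition B.3. Moreover, the constants in that proposition do not depend on the weights of $G_*$. In (O), where $Q=2|y|^2$ works for any $J$, they are valid for every target measure supported in $T$. We deduce that, for probability measures $G^\circ$ on $S$, any $n\ge1$ and any $\beta>0$,
$$V(F(G),F(G^\circ))\ge C_nW_2^2(G,G^\circ)\quad\text{if }G\in\mathcal O_n, \tag{9}$$
$$V(F(G),F(G^\circ))\ge C_\beta W_1(G,G^\circ)\quad\text{if }G\in\mathcal O_{|S|}\text{ and }\min_{t\in S}G^\circ(\{t\})\ge\beta. \tag{10}$$

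Indeed, in both cases $(p,\theta,G^\circ)$ ranges over a compact set, so it suffices to prove the bound near each point. For (9), append the points of $S$ to the atoms of $G$ with weight zero, and use Proposition B.3 in setting (O). For (10), continuity suffices at a point where $V>0$. At a point where $V=0$ we have $G=G^\circ$, so the $\theta_j$ enumerate $S$ and Proposition B.3 applies in setting (E).

**Parts (b) and (c) for $\lambda>\lambda^*$.** We have
$$p_{\lambda G}-p_*=\lambda\big(F(G)-F(\overline G_*(\lambda))\big).$$
Thus (9) gives (b). When $\lambda>\lambda^*+\gamma$, the weights of $\overline G_*(\lambda)$ on $S$ are bounded away from zero, and (10) gives (c).

**Part (b) for $\lambda\le\lambda^*$.** Put $\alpha=1-\lambda/\lambda^*$ and $G'=(1-\alpha)G+\alpha G_0\in\mathcal O_{K+|S|}$. Then $p_{\lambda G}-p_*=\lambda^*(F(G')-F(G_*))$, so (9) gives
$$V(p_{\lambda G},p_*)\ge CW_2^2(G',G_*).$$
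Some atom of $G_0$ lies at positive distance from $\operatorname{supp}G_*$, whence $W_2^2(G',G_*)\ge C'\alpha$ with $C'>0$. Finally,
$$|\lambda-\lambda^*|\le\alpha,\qquad W_2^2(G,G_*)\le2D^2\alpha+2W_2^2(G',G_*).$$
Together these inequalities give (2) with $r=2$. ∎
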